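# Zipping the Sankey Diagram: The MCbiF Hilbert Function Determines 1-Dimensional Persistent Homology up to Finitely Many Possibilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiscale Clustering Bifiltration (MCbiF) of Schindler and Barahona assigns a 2-parameter persistence module to a sequence of partitions. In applications, only the Hilbert function of this module is kept. We ask how much is lost in dimension one. For general bifiltrations, one Hilbert function can be shared by infinitely many modules, and it controls neither torsion nor fundamental groups. We prove that the 1-dimensional Hilbert function of the MCbiF, over any single field, determines the integral module and the fundamental groups up to finitely many possibilities, however many elements and clusters there are. The reason is that the Sankey diagram can be zipped into a graph with exactly one independent cycle per generator of the module, and with all relations given by pairs of directed paths. We deduce exactly which fundamental groups occur with at most $g$ generators, and that the largest torsion equals Hadamard's maximal determinant of order $g$. For bounded $g$, the Hilbert function can be computed in time linear in the number of elements. The finiteness theorem fails in dimension two.

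## 1 Introduction

Clusterings computed at successive times or resolutions need not form a hierarchy. Schindler & Barahona (2025) measure this failure with the MCbiF, which attaches a simplicial complex to every window of scales. The 1-dimensional holes of these complexes, called *1-conflicts*, record cluster assignments that close up into a loop. The Hilbert function $\mathrm{HF}_1$ counts them and serves as a feature map. It ignores the maps between windows, and it is computed over one field only.

**Problem definition.** Let $\theta=(\theta_1,\dots,\theta_M)$ be a sequence of partitions of a set $X$ with $N$ elements. We write $|\pi|$ for the number of clusters of a partition $\pi$, and $\wedge,\vee$ for meet and join in the refinement order. A *window* is an interval of integers $W=[s,t]\subseteq[1,M]$. For $s<t$, put $W^-=[s,t-1]$ and $W^+=[s+1,t]$. The MCbiF consists of the complexes
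$$K^W=\bigcup_{r\in W}\ \bigcup_{C\in\theta_r}\Delta C,$$
where $\Delta C$ is the full simplex on $C$. The nerve $\tilde K^W$ has a vertex for each pair $(r,C)$ with $r\in W$ and $C\in\theta_r$, and a simplex for each family of these clusters with a common element. The two complexes are homotopy equivalent, and their homology groups are isomorphic naturally in $W$ (Schindler & Barahona, 2025, Proposition 34; Bauer et al., 2023).

A *module* is a functor from windows, ordered by inclusion, to abelian groups or vector spaces. The *MCbiF module* is $W\mapsto H_1(K^W)$. For a field $\Bbbk$, put
$$\mathrm{HF}_k(W)=\dim H_k(K^W;\Bbbk),\qquad \eta(\theta)=\sum_W\mathrm{HF}_1(W).$$
For equally spaced scales, $2\eta/M^2$ is the average 1-conflict $\bar c_1$ of Schindler and Barahona. Our question is: *how many MCbiF modules, and which fundamental groups, are compatible with a given $\mathrm{HF}_1$?*

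**Remark 1.** $\mathrm{HF}_1$ bounds neither $N$ nor the number of clusters. For example, two perfect matchings that form one long cycle have $\eta=1$. We do not fix $\mathrm{HF}_0$, since it records the numbers of clusters and would make finiteness trivial.

**Remark 2.** Proposition 27 of Schindler & Barahona (2025) states that the MCbiF module is block decomposable, which would give finiteness over a field at once. That statement is false in dimension one (Example 19), and we do not use it.

**Contributions.** Our main result is a normal form for the MCbiF module (Theorem 9). It has the least possible number of generators, and its relations have coefficients $0,\pm1$. Every such normal form is realised after tripling the number of scales (Theorem 10). It follows that finitely many modules share a given $\mathrm{HF}_1$, and over finite fields we find the order of growth of their number on a logarithmic scale (Theorem 12). We characterise the fundamental groups (Theorem 13), determine the largest torsion (Corollary 14), and show that finiteness fails in dimension two (Proposition 15). The normal form also gives an algorithm for $\mathrm{HF}_1$ (Proposition 16).

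## 2 Related Work

**Realisation of Persistence Modules.** Over a prime field, every finitely presented multiparameter module is the homology of a multifiltration, in any positive dimension (Carlsson & Zomorodian, 2009; Harrington et al., 2019). Restrictions are known in dimension zero (Brodzki et al., 2020; Bauer et al., 2025). The closest result to ours is that of Luo et al. (2024), who contract and delete edges of a filtered graph until it presents its own $H_0$ minimally. We obtain a counterpart for $H_1$ of the MCbiF. The general realisation theorem rules out a similar bound on coefficients for arbitrary bifiltrations.

**Sankey Diagrams and Reeb Graphs.** Kim & Mémoli (2017) study the 0-dimensional persistence of time-varying partitions through Reeb graphs. The cycles of such a graph form a free module over windows, as follows from level-set persistence (Carlsson et al., 2009). We reprove this in Lemma 17 because we need particular coordinates. Presenting a fundamental group by identifying directed paths is standard for posets (see Barmak & Minian, 2012). Gluing two monotone paths is a basic step in computing Reeb graphs (Pascucci et al., 2007), and it is a sequence of folds in the sense of Stallings (1983). Our addition is a rule for which paths to glue, chosen so that $H_1$ is preserved in all windows at once.

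**Fundamental Groups and Torsion.** Klee (2009) uses face numbers to bound the number of generators of the fundamental group for a class of balanced complexes. Kalai (1983) bounds torsion in terms of the number of vertices, and Lofano & Lutz (2021) use Hadamard matrices to build complexes with large torsion. Our bounds depend only on Betti numbers of windows, and they control relations as well as generators.

## 3 The Zipped Sankey Diagram

### 3.1 Counting New 1-Conflicts

**Definition 3 (Conflict genus).** For $W=[s,t]$ with $s<t$, the number of *new 1-conflicts* is
$$\gamma(W)=\dim\operatorname{coker}\big(H_1(K^{W^-};\Bbbk)\oplus H_1(K^{W^+};\Bbbk)\to H_1(K^W;\Bbbk)\big).$$
Put $\gamma([s,s])=0$. The *conflict genus* is $g(\theta)=\sum_W\gamma(W)$.

Thus $g(\theta)$ is the least number of generators of the MCbiF module over $\Bbbk$. Clearly $\gamma\le\mathrm{HF}_1$, so $g(\theta)\le\eta(\theta)$. Write $\theta_W=\bigvee_{r\in W}\theta_r$, where the empty join is the partition into singletons.

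**Proposition 4.** *For $W=[s,t]$ with $s<t$,*
$$\gamma(W)=\big|(\theta_s\wedge\theta_t)\vee\theta_{[s+1,t-1]}\big|-|\theta_{W^-}|-|\theta_{W^+}|+|\theta_W|.$$

See Appendix A.1 for the proof. In particular, $\gamma$ does not depend on $\Bbbk$, and the partition lattice detects whether $\theta$ has any 1-conflict.

### 3.2 A Normal Form for the MCbiF Module

**Definition 5 (Sankey complex).** A *layered graph* $G$ is a finite multigraph whose vertices have levels in $[1,M]$ and whose edges are directed from one level to the next. Let $G_W$ be the subgraph induced by the levels in $W$.

A *bigon* is a pair $(P,Q)$ of directed paths of positive length with the same first vertex and the same last vertex. The paths may meet or coincide. The window of levels they occupy is the *span* of the bigon.

A *Sankey complex* $Y$ is a layered graph with a finite family of bigons. We obtain $Y_W$ from $G_W$ by attaching a disc along $PQ^{-1}$ for each bigon with span contained in $W$.

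The Sankey diagram $S(\theta)$ is the layered graph whose vertices at level $r$ are the clusters of $\theta_r$, with one edge between any two intersecting clusters at consecutive levels. The clusters containing an element $x$ form a directed path $P_x$. For $s<t$, choose a representative in each cluster of $\theta_s\wedge\theta_t$. For each $x\in X$ with representative $\bar x$, take the bigon formed by $P_x$ and $P_{\bar x}$ between levels $s$ and $t$. Doing this for all $s<t$ defines a Sankey complex $Y(\theta)$.

**Proposition 6.** *The fundamental groupoids of $Y(\theta)_W$ and $\tilde K^W$, based at their common vertex set, are isomorphic naturally in $W$.*

See Appendix A.1 for the proof. The graph $S(\theta)$ can have arbitrarily many cycles even when $\mathrm{HF}_1$ is fixed. Removing the surplus generators by matrix operations gives no evident control of the coefficients. We remove them by an operation on the graph.

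**Definition 7 (Zipping).** Extend the levels linearly to a height function $\ell:G\to\mathbb R$. For $s<t$, a *strand* of $[s,t]$ is a connected component of $\{s<\ell<t\}$. A bigon is *tight* if the interiors of its two paths lie in the same strand of its span, and *loose* otherwise. To *zip* a loose bigon, identify its two paths level by level, and replace every bigon by its image.

**Proposition 8.** *Zipping a loose bigon preserves the module $W\mapsto H_1(Y_W;\mathbb Z)$. It also preserves the components of $Y_{[1,M]}$ and their fundamental groups.*

See Appendix A.1 for the proof. Zipping can change $H_0$ in smaller windows. Each zip reduces the number of edges, so eventually all bigons are tight. When we start from $Y(\theta)$, we call any result a *zipped Sankey diagram* of $\theta$.

**Theorem 9 (Normal form).** *Let $Y$ be a zipped Sankey diagram of $\theta$, with graph $G$.*

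*(i) $H_1(Y_W;\mathbb Z)\cong H_1(K^W;\mathbb Z)$ naturally in $W$. The components of $Y_{[1,M]}$ and $K^{[1,M]}$ correspond and have isomorphic fundamental groups.*

*(ii) The first Betti number of $G_W$ is $\sum_{U\subseteq W}\gamma(U)$. In particular, $\beta_1(G)=g(\theta)$.*

*(iii) The integral MCbiF module has a presentation with exactly $\gamma(W)$ generators at each window $W$ and with all coefficients in $\{0,\pm1\}$. Among the generators at any one window, each relation has at most one coefficient $+1$ and at most one coefficient $-1$.*

See Appendix A.1 for the proof. Since $H_1(-;\Bbbk)=H_1(-;\mathbb Z)\otimes\Bbbk$, the same presentation works over every field. Example 20 gives small modules that it excludes.

### 3.3 Realising Sankey Complexes

**Theorem 10.** *For every Sankey complex $Y$ with $M$ levels and graph $G$, there is a sequence $\theta$ of $3M$ partitions with $g(\theta)\le\beta_1(G)$ and*
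$$H_1(K^{[3s-2,\,3t]};\mathbb Z)\cong H_1(Y_{[s,t]};\mathbb Z)$$
*naturally in $[s,t]$. If $G$ is connected, then $K^{[1,3M]}$ is connected and has the same fundamental group as $Y_{[1,M]}$.*

Together, the two theorems give an exact description once scales may be grouped. A *binning* of $\theta$ divides its scales into consecutive intervals $I_1,\dots,I_m$ with $H_1(K^{I_r})=0$ for all $r$. Its module is $[s,t]\mapsto H_1(K^{I_s\cup\dots\cup I_t})$.

**Corollary 11.** *Over $\mathbb Z$ or any field, the modules of binnings of sequences with $g(\theta)\le g$ are exactly the modules $W\mapsto H_1(Y_W)$ of Sankey complexes with $\beta_1(G)\le g$.*

See Appendix A.2 for both proofs.

## 4 What the Hilbert Function Determines

### 4.1 Persistence Modules

**Theorem 12 (Finiteness).** *Fix a field $\Bbbk$ and a function $h$ on the windows of $[1,M]$, with sum $\eta$. Consider all sequences of partitions, of all finite sets, with $\mathrm{HF}_1=h$.*

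*(i) Their integral MCbiF modules fall into finitely many isomorphism classes.*

*(ii) Their MCbiF modules over $\Bbbk$ fall into at most*
$$2^\eta\,\min\{3^\eta,(\eta+1)^{M^2}\}^{2\eta}$$
*isomorphism classes.*

*(iii) Fix a finite field and $M\ge21$. The maximum number of classes in (ii), over all $h$ with sum at most $\eta$, is $2^{\Theta(\eta\log\eta)}$. For arbitrary modules on the same windows, the corresponding maximum is $2^{\Theta(\eta^2)}$.*

See Appendix A.3 for the proof. Part (iii) shows that the restriction is strong even over $\mathbb F_2$, where finiteness alone is automatic.

### 4.2 Fundamental Groups and Torsion

For $I=\{i_1<\dots<i_p\}$, write $x_I=x_{i_1}\cdots x_{i_p}$, with $x_\emptyset=1$. An *increasing presentation* on $g$ generators has the form
$$\langle x_1,\dots,x_g\mid x_I=x_J\text{ for }(I,J)\in\mathcal R\rangle,$$
where $\mathcal R$ is any set of pairs of subsets of $\{1,\dots,g\}$.

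**Theorem 13.** *A group is the fundamental group of a connected complex $K^{[1,M]}$ with $g(\theta)\le g$, for some $M$ and $\theta$, if and only if it has an increasing presentation on $g$ generators.*

Restricting $\theta$ to a window, and then to a component, does not increase the conflict genus. Hence at most $2^{4^\eta}$ groups occur as fundamental groups of components of the complexes $K^W$ with $\eta(\theta)\le\eta$. This bound is independent of both $N$ and $M$. In particular, if $\mathrm{HF}_1$ vanishes identically over one field, then all these components are simply connected.

Let $D(g)$ be the largest determinant of a $g\times g$ matrix with entries $\pm1$. Hadamard's inequality gives $D(g)\le g^{g/2}$, with equality exactly when a Hadamard matrix of order $g$ exists.

**Corollary 14.** *Let $g\ge1$. Over all sequences with $g(\theta)\le g$ and all windows $W$, the largest order of the torsion subgroup of $H_1(K^W;\mathbb Z)$ is exactly $D(g)$. For such sequences, $\mathrm{HF}_1$ over $\mathbb F_p$ equals $\mathrm{HF}_1$ over $\mathbb Q$ for every prime $p>D(g)$.*

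No such bound holds one dimension higher, even if all Hilbert functions in positive dimensions are given.

**Proposition 15.** *For each $m\ge1$ there is a sequence of $13$ partitions with $H_2(K^{[1,13]};\mathbb Z)\cong\mathbb Z/m$, such that the rational Hilbert functions $\mathrm{HF}_k$, $k\ge1$, do not depend on $m$.*

See Appendix A.3 for the proofs of these three results.

### 4.3 Computation

The general algorithm for 2-parameter modules is cubic in the size of the complex (Lesnick & Wright, 2022), and the 2-skeleton of the nerve can have order $NM^3$ simplices. Zipping confines the linear algebra to vectors of length $g=g(\theta)$.

**Proposition 16.** *The function $\gamma$ and the graph of a zipped Sankey diagram can be computed in time $O(NM^2)$. All values of $\mathrm{HF}_1$ can then be computed with $O(M^2(N+g)(g+1)^2)$ further operations, counting field operations at unit cost.*

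See Appendix A.3 for the proof.

## 5 Conclusion

In dimension one, the MCbiF is described by a layered graph with $g(\theta)$ independent cycles and by relations that identify directed paths. Since $\mathrm{HF}_1$ bounds $g(\theta)$, it leaves only finitely many choices for the module, the torsion and the fundamental groups. This fails for general bifiltrations, and for the integral homology of the MCbiF in dimension two.

**Limitations and future work.** Theorem 10 adds scales, so we do not characterise the modules that occur on exactly $M$ scales without binning. The torsion bound is exact in terms of $g$, but we do not know its best form in terms of $\eta$. Proposition 16 gives linear time in $N$ only when $g$ is bounded, and we have not tested the algorithm on data.

# Appendices

## A Proofs of Theoretical Results

For a Sankey complex $Y$ with graph $G$, let $F_W=H_1(G_W;\mathbb Z)$, viewed as the group of cycles of $G$ supported in $G_W$. Let $R_W\subseteq F_W$ be generated by the cycles $P-Q$ of the bigons with span in $W$. Then $H_1(Y_W;\mathbb Z)=F_W/R_W$.

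### A.1 Proofs for Sections 3.1 and 3.2

*Proof of Proposition 4.* For a partition $\pi$, put $K(\pi)=\bigcup_{C\in\pi}\Delta C$. Then $K(\pi)\cap K(\pi')=K(\pi\wedge\pi')$, and the components of $\bigcup_iK(\pi_i)$ correspond to the clusters of $\bigvee_i\pi_i$. We have $K^W=K^{W^-}\cup K^{W^+}$ and
$$J:=K^{W^-}\cap K^{W^+}=K(\theta_s\wedge\theta_t)\cup\bigcup_{s<r<t}K(\theta_r).$$
By Mayer–Vietoris, $\gamma(W)$ is the dimension of the kernel of the first map in the exact sequence
$$H_0(J)\to H_0(K^{W^-})\oplus H_0(K^{W^+})\to H_0(K^W)\to0.$$
Counting dimensions gives the formula. ∎

*Proof of Proposition 6.* The graph $S(\theta)_W$ is a subcomplex of $\tilde K^W$. The clusters containing $x$ span a simplex of the nerve, so every segment of $P_x$ is homotopic in $\tilde K^W$ to the edge joining its ends. Hence the two paths of each bigon are homotopic. The inclusion therefore induces a functor from the groupoid of $Y(\theta)_W$ to that of $\tilde K^W$, natural in $W$.

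The groupoid of $\tilde K^W$ is generated by edges, with one relation per triangle. Send the edge from $C\in\theta_s$ to $C'\in\theta_t$, where $s<t$, to the segment of $P_x$ between these levels, for some $x\in C\cap C'$. The bigons make this independent of $x$. The triangle relations hold because the three clusters of a triangle have a common element. The two functors are mutually inverse on generators. ∎

*Proof of Proposition 8.* Let $(P,Q)$ be loose with span $[s,t]$, and let $G'$ be the zipped graph. The interiors of $P$ and $Q$ are disjoint, so $Z=P\cup Q$ is an embedded circle. A window $W$ disjoint from $[s,t]$ is unaffected. Otherwise, put $Z_W=Z\cap G_W$. Its image $Z'_W$ in $G'_W$ is a path or a point, so
$$G'_W\simeq G'_W/Z'_W=G_W/Z_W.$$
Up to homotopy, the map $G_W\to G'_W$ therefore attaches a cone over $Z_W$. There are three cases.

1. *$W$ contains both $s$ and $t$.* Then $Z_W=Z$, and the map kills exactly the loop $PQ^{-1}$. This loop already bounds a disc in $Y_W$.
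2. *$W$ contains exactly one of them.* Then $Z_W$ is a path or a point, and the map is a homotopy equivalence.
3. *$W$ lies strictly between them.* Then $Z_W$ has two contractible components. They lie in different components of $G_W$, because the bigon is loose. The cone amounts to an arc joining these components, so the map is an isomorphism on $H_1$.

In every case, $H_1(G_W)\to H_1(G'_W)$ is onto with kernel contained in $R_W$. The new bigons are the images of the old ones and have the same spans. So the map induces an isomorphism on $F_W/R_W$, natural in $W$. The window $[1,M]$ falls under case 1, which gives the claim about components and fundamental groups. ∎

We next choose coordinates on the cycles of a layered graph. Let $\sigma$ be a strand of $W=[s,t]$, let $z$ be a cycle of $G$, and let $s\le r<t$. The *flux* $\phi_\sigma(z)$ is the sum of the coefficients of $z$ on the edges from level $r$ to level $r+1$ whose interiors lie in $\sigma$.

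Summing the equation $\partial z=0$ over the vertices of $\sigma$ at one level shows that the flux does not depend on $r$. If a window $U$ does not contain $W$, we can choose $r$ with $[r,r+1]\not\subseteq U$. Thus
$$\phi_\sigma(F_U)=0\quad\text{unless }W\subseteq U.\tag{1}$$

**Lemma 17.** *For each window $W=[s,t]$ with $s<t$, one can select a set $\Sigma_W$ of strands with the following properties.*

*(i) The fluxes through $\Sigma_W$ induce an isomorphism $F_W/(F_{W^-}+F_{W^+})\to\mathbb Z^{\Sigma_W}$.*

*(ii) The fluxes through all selected strands map each $F_W$ isomorphically onto the coordinate subgroup $\bigoplus_{U\subseteq W}\mathbb Z^{\Sigma_U}$.*

*Proof.* (i) Cover $G_W$ by $G^-=\{s\le\ell<t\}$ and $G^+=\{s<\ell\le t\}$. These open subsets deformation retract onto $G_{W^-}$ and $G_{W^+}$. Mayer–Vietoris gives the exact sequence
$$F_{W^-}\oplus F_{W^+}\to F_W\xrightarrow{\ \delta\ }H_0(G^-\cap G^+)\to H_0(G^-)\oplus H_0(G^+).$$
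Cutting a cycle at height $s+\frac12$ shows that $\delta(z)=\sum_\sigma\phi_\sigma(z)\,\sigma$. The last map is the boundary map of a bipartite multigraph, whose vertices are the components of $G^-$ and of $G^+$ and whose edges are the strands. So $\delta$ identifies the quotient in (i) with the cycle group of this multigraph. Take $\Sigma_W$ to be the edges outside a spanning forest.

(ii) By (1), the image of $F_W$ lies in the stated subgroup. By induction on the length of $W$, the image contains the summands for all $U\subsetneq W$. By (i), it is then the whole subgroup. Also by (i) and induction, $F_W$ is generated by lifts of the bases of the groups $\mathbb Z^{\Sigma_U}$, $U\subseteq W$. Its rank is thus at most that of the subgroup. Since $F_W$ is free abelian, the surjection is an isomorphism. ∎

*Proof of Theorem 9.* Part (i) follows from Propositions 6 and 8.

(ii) A tight bigon with span $W$ has zero flux through every strand of $W$. By Lemma 17(i), its cycle lies in $F_{W^-}+F_{W^+}$. Bigons with smaller span lie there too, so
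$$R_W\subseteq F_{W^-}+F_{W^+}.\tag{2}$$
The cokernel in Definition 3 is therefore $\big(F_W/(F_{W^-}+F_{W^+})\big)\otimes\Bbbk$. Hence $|\Sigma_W|=\gamma(W)$, and Lemma 17(ii) gives the Betti numbers.

(iii) By Lemma 17(ii), $W\mapsto F_W$ is a free module with $\gamma(W)$ generators at $W$, and the fluxes are its coordinates. Take one relation $P-Q$ for each bigon, placed at its span. Fix a window $U$. If the span does not contain $U$, the coordinates in $\Sigma_U$ vanish by (1). Otherwise $P$ passes through exactly one strand of $U$, contributing $+1$ to its flux, and $Q$ passes through exactly one, contributing $-1$. ∎

### A.2 Proofs for Section 3.3

A *coloured complex* is a finite simplicial complex $L$ whose vertices have colours in $[1,M]$, with adjacent vertices coloured differently. Let $L_W$ be the subcomplex induced by the colours in $W$.

**Lemma 18.** *For every nonempty coloured complex $L$ there is a sequence $\theta$ with inclusions $L_W\subseteq\tilde K^W$, natural in $W$. Each inclusion is a homotopy equivalence onto a union of components. The other components are contractible, and there are none for $W=[1,M]$.*

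*Proof.* Let $X$ be the set of nonempty simplices of $L$. In $\theta_r$, take a cluster $C_v=\{\tau:v\in\tau\}$ for each vertex $v$ of colour $r$, and make all remaining elements singletons.

The vertices $C_v$ of $\tilde K^W$ span a copy of $L_W$. The nerve is the union, over $\tau\in X$, of the simplices formed by the clusters containing $\tau$. Each vertex other than the $C_v$ belongs to just one of these simplices. So the simplex of $\tau$ deformation retracts onto its face $\tau\cap L_W$ if that face is nonempty, and is a separate component otherwise. ∎

If consecutive partitions are required to differ, add an element that joins a fixed element's cluster at odd scales and is alone at even scales. Up to homotopy, this changes each $K^W$ by at most an isolated point, and only when $W$ is a single even scale.

*Proof of Theorem 10.* Subdivide each edge of $G$ once to obtain a simple graph $G^*$. Give the vertices of level $r$ the colour $3r-1$, and give the midpoints of the edges leaving level $r$ the colour $3r$. Colours increase along directed paths.

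For each bigon $(P,Q)$ from $p$ to $q$ with span $[s,t]$, add new vertices $a$ and $c$ of colours $3s-2$ and $3t$. Add the cones $a*P$ and $c*Q$ over the subdivided paths, and the triangles $acp$ and $acq$. The result is a coloured complex $L$ with $3M$ colours.

For a window $U\subseteq[1,3M]$, put $\bar U=\{r:3r-1\in U\}$. Then $G^*_U$ is the subdivision of $G_{\bar U}$, together with pendant edges and isolated points. Consider the simplices added for one bigon.

If only one of $a,c$ has its colour in $U$, they contribute a cone over a subpath, or an isolated point. This changes neither $H_1$ nor fundamental groups.

If both do, then $G^*_U$ contains $P$ and $Q$. Attaching the two cones, and then the edge $ac$ with the triangle $acp$, does not change the homotopy type. The remaining triangle $acq$ is attached along a loop homotopic to $p\to a\to q\to c\to p$, and hence to $PQ^{-1}$.

Thus $H_1(L_U)$ is $F_{\bar U}$ modulo the bigons whose two new vertices have colours in $U$. For $U=[3s-2,3t]$, these are exactly the bigons with span in $[s,t]$. The same description gives $\pi_1(L)\cong\pi_1(Y_{[1,M]})$ when $G$ is connected. Now apply Lemma 18. The resulting MCbiF module is a quotient of $U\mapsto F_{\bar U}$, which has $\beta_1(G)$ generators by Lemma 17. Hence $g(\theta)\le\beta_1(G)$. ∎

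*Proof of Corollary 11.* One inclusion is Theorem 10 with $I_r=[3r-2,3r]$.

For the other, take a zipped Sankey diagram of $\theta$, and contract each component of $G_{I_r}$ to a vertex at level $r$. This gives a layered graph $\bar G$ with $\beta_1(\bar G)\le\beta_1(G)=g(\theta)$. For $U=I_s\cup\dots\cup I_t$, the map $H_1(G_U)\to H_1(\bar G_{[s,t]})$ is onto with kernel $\sum_{r=s}^tH_1(G_{I_r})$. Since $H_1(Y_{I_r})=0$, this kernel is generated by the bigons of $Y_U$ that lie within a single bin. All other bigons map to bigons of $\bar G$, and these define the required Sankey complex. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 12.* (i) Since $\gamma\le h$, there are at most $\prod_W(1+h(W))\le2^\eta$ choices for $\gamma$. For each choice, Theorem 9(iii) draws the relations from a finite set of pairs, each consisting of a window and a vector with entries $0,\pm1$.

(ii) Read $F_W$ and $R_W$ with coefficients in $\Bbbk$. At $W$, it suffices to keep relations that form a basis of $R_W/(R_{W^-}+R_{W^+})$. By (2), this is a subspace of
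$$(F_{W^-}+F_{W^+})/(R_{W^-}+R_{W^+}),$$
which has dimension at most $h(W^-)+h(W^+)$. Padding with zeros, we may list exactly that many relations at $W$, and hence at most $2\eta$ in total. By Theorem 9(iii), each has at most $3^\eta$ possible values. It is also determined by the positions, if any, of $+1$ and $-1$ at each of $\binom M2$ windows. This gives at most $(\eta+1)^{M^2}$ values.

(iii) The upper bound for MCbiF modules follows from (ii). An arbitrary module is given by matrices with at most $\eta^2$ entries in total, which gives the other upper bound.

For the lower bounds, let $A,B$ be $n\times n$ matrices over $\mathbb F_q$. Define a module $V(A,B)$ on the windows of $[1,7]$. It has generators $x_1,\dots,x_n$ at $[3,4]$ and $y_1,\dots,y_n$ at $[4,5]$. With the matrices acting on the span of the $x_i$, its relations, for all $j$, are
$$y_j=x_j\text{ at }[1,5],\qquad y_j=Ax_j\text{ at }[2,6],\qquad y_j=Bx_j\text{ at }[3,7],$$
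together with $x_j=y_j=0$ at $[1,6]$ and at $[2,7]$. Its Hilbert function does not depend on $A,B$, and has sum $O(n)$.

An isomorphism $V(A,B)\to V(A',B')$ acts by one invertible matrix on the $x_j$ and by another on the $y_j$. The relations at $[1,5]$ force these matrices to agree. The next two families of relations then show that $(A,B)$ and $(A',B')$ are simultaneously conjugate. So there are at least $q^{2n^2}/q^{n^2}=q^{n^2}$ classes. Extending by zero gives the lower bound for arbitrary modules.

Now let $A$ be a nilpotent Jordan block and let $B$ range over permutation matrices. The matrices commuting with $A$ are the $q^n$ polynomials in $A$, so we obtain at least $n!/q^n$ classes. Each comes from a Sankey complex. Take one vertex per level, edges $e_0,\dots,e_n$ from level 3 to 4, edges $f_0,\dots,f_n$ from level 4 to 5, and single edges elsewhere. Put $x_i=e_i-e_0$ and $y_j=f_j-f_0$. Every relation has the form $y_j=x_i$ with $0\le i,j\le n$. It is given by the paths $e_0f_j$ and $e_if_0$, extended to the required span.

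Theorem 10 now gives at least $n!/q^n$ non-isomorphic MCbiF modules on $21$ scales, each with at most $2n$ generators. There are $231$ windows, so at most $(2n+1)^{231}$ Hilbert functions occur, each with sum at most $462n$. One of them is shared by $2^{\Omega(n\log n)}$ modules. For $M>21$, append copies of the partition $\{X\}$. ∎

*Proof of Theorem 13.* Suppose $K^{[1,M]}$ is connected. By Theorem 9, the graph of a zipped Sankey diagram is connected and has $g(\theta)$ edges outside a spanning tree. Number these edges in order of height, breaking ties arbitrarily. They generate the fundamental group. A directed path uses at most one edge between any two consecutive levels, so it reads a word $x_I$. Each bigon therefore gives a relation $x_I=x_J$. If $g(\theta)<g$, add generators with relations $x_i=1$.

Conversely, take $g+1$ levels with one vertex each. Join levels $i$ and $i+1$ by a tree edge and by a second edge $x_i$. Every word $x_I$ is read by a directed path from the first level to the last. Take one bigon for each $(I,J)\in\mathcal R$, and apply Theorem 10. ∎

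*Proof of Corollary 14.* By Theorem 9(iii), $H_1(K^W;\mathbb Z)$ is presented by a matrix with entries $0,\pm1$ and rank $\rho\le g$. If $\rho=0$, there is no torsion. Otherwise the order of the torsion subgroup is the greatest common divisor of the $\rho\times\rho$ minors.

A determinant is affine in each entry, so each minor has absolute value at most $D(\rho)$. Bordering a matrix by an identity block and using the same observation gives $D(\rho)\le D(g)$.

For equality, take a $\pm1$ matrix with determinant $D(g)$. For each row, let $I$ and $J$ be the positions of $+1$ and $-1$. The relations $x_I=x_J$ define a group whose abelianisation has order $D(g)$, and Theorem 13 realises it. Finally, a prime $p>D(g)$ does not divide the order of the torsion, so the Betti numbers over $\mathbb F_p$ and $\mathbb Q$ agree. ∎

*Proof of Proposition 15.* By Lemma 18, it suffices to construct a coloured complex. For $i=1,2,3$, let $T_i$ consist of $m$ triangles $\{b_i^-,v_{ij},b_i^+\}$, $1\le j\le m$. Give their vertices the colours $3i$, $3i+1$ and $3i+2$, respectively. Put
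$$E=(T_1*T_2)\cup(T_2*T_3)\cup(T_1*T_3).$$
Each $T_i$ is contractible, so collapsing the $T_i$ to points gives a homotopy equivalence from $E$ to the boundary of a triangle. The embedded circle
$$Z=v_{11}v_{21}v_{31}v_{12}v_{22}v_{32}\cdots v_{1m}v_{2m}v_{3m}$$
winds $m$ times around $E$. Add vertices $a,u,w,c$ of colours $1,2,12,13$, and let $\Lambda$ be the path $u,a,c,w$. Define
$$L=(u*E)\cup(w*E)\cup(\Lambda*Z).$$

If $W$ is a single colour, then $L_W$ is discrete. Otherwise each $(T_i)_W$ is empty or a cone, and there are four cases.

1. *$W\subseteq[3,11]$.* Then $L_W=E_W$. By the nerve theorem it is homotopy equivalent to a circle if $W$ meets all three $T_i$. Otherwise it is contractible.
2. *$W$ contains exactly one of $2$ and $12$.* Then $L_W$ is a cone with apex $u$ or $w$.
3. *$W$ contains both, but $W\ne[1,13]$.* Then $L_W$ deformation retracts onto the suspension of $E$, so $L_W\simeq S^2$.
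4. *$W=[1,13]$.* The contractible complex $\Lambda*Z$ meets the suspension of $E$ in the suspension of $Z$. So $L$ is homotopy equivalent to $S^2$ with a 3-cell attached by a map of degree $m$.

In positive dimensions, none of the rational Betti numbers depends on $m$, whereas $H_2(L;\mathbb Z)\cong\mathbb Z/m$. ∎

*Proof of Proposition 16.* A meet or join of two partitions takes time $O(N)$. Hence all $\theta_W$, all $\theta_s\wedge\theta_t$ and, by Proposition 4, all $\gamma(W)$ take time $O(NM^2)$. We store a bigon as a pair of elements and a window.

Process the windows in order of increasing length. Zipping maps strands into strands, so tight bigons stay tight. Bigons with span $[s,s+1]$ have $P=Q$ and are already tight.

For $W=[s,t]$ with $t\ge s+2$, the strands correspond to the components of $G_{[s+1,t-1]}$. By the proof of Proposition 8, a zip changes these components only if its span contains $W$. When we reach $W$, they are therefore still the clusters of $\theta_{[s+1,t-1]}$. Regard the $N$ bigons with span $W$ as edges between these clusters, and zip those in a spanning forest. Each is loose when its turn comes, and afterwards all bigons with span $W$ are tight. Finding the forest takes time $O(N)$.

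A zip with span $[s,t]$ makes $O(t-s)$ identifications and removes $t-s$ of the at most $NM$ edges. We can thus record all identifications and carry them out at the end, in time $O(NM)$.

Finally, represent cycles by their coefficients on the $g$ edges outside a spanning forest of $G$. The vector of a bigon takes $O(g)$ operations to compute. Over $\Bbbk$, the space $R_W$ is spanned by bases of $R_{W^-}$ and $R_{W^+}$ and by $N$ bigons. Gaussian elimination finds a basis in $O((N+g)g^2)$ operations. By Theorem 9,
$$\mathrm{HF}_1(W)=\sum_{U\subseteq W}\gamma(U)-\dim R_W,$$
and all the sums on the right take $O(M^2)$ operations by inclusion–exclusion. ∎

## B Additional Examples

**Example 19 (Failure of block decomposability).** On $X=\{1,2,3,4\}$, let $\theta_1=\theta_3=\{\{1,2\},\{3,4\}\}$ and $\theta_2=\{\{1,3\},\{2,4\}\}$. Then $K^{[1,2]}=K^{[2,3]}=K^{[1,3]}$ is a 4-cycle, while $H_1(K^{[2,2]})=0$. In a block decomposition, one block would contain the parameters $(1,2)$, $(1,3)$ and $(2,3)$. Blocks are product sets, so it would also contain $(2,2)$, a contradiction. The proof of Proposition 27 in Schindler & Barahona (2025) takes the nerve of a union of two overlapping windows to be the union of their nerves. This omits the simplices that lie in neither window.

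**Example 20 (Modules that never occur).** Suppose an MCbiF module $V$ over $\Bbbk$ is generated at one window $W_0$, with $\dim V_{W_0}=n$. By Theorem 9(iii), there is a basis $e_1,\dots,e_n$ in which every kernel of a map $V_{W_0}\to V_W$ is spanned by vectors of the form $e_i$ or $e_i-e_j$. At most $\binom{n+1}2$ distinct lines can therefore occur as such kernels.

Take three generators at $W_0$, and kill seven distinct lines at seven pairwise incomparable windows containing $W_0$. This module exists over every field, and it is never an MCbiF module. The same holds for two generators and four distinct lines, over any field that has them. The latter is the family with which Carlsson & Zomorodian (2009) showed that multiparameter persistence has continuous invariants.
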